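# A Lifted Manifold Regularization Is Asymptotically Bayes and Minimax Optimal for Fixed-Rank Matrices in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how accurately a low-rank matrix can be recovered with the help of graphs on its rows and columns, and whether manifold regularization reaches that accuracy. The setting is an $m\times n$ matrix of fixed rank in white Gaussian noise of known variance, with $n$ and the signal energy of order $m$, as $m\to\infty$. We apply the closed-form model of Zhang and Zhao to a Kronecker lifting of the data and then refit a core matrix. For independent Gaussian factors with any known bounded, nondegenerate covariances, this estimator attains the Bayes risk up to $o(m)$. We compute that risk and the threshold at which recovery becomes possible. For deterministic matrices subject only to bounds on rank, energy, and graph roughness, a bounded number of such problems gives the minimax risk up to $\varepsilon m$, uniformly over all pairs of graphs.

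**Index Terms**—Matrix factorization, graph regularization, Bayes risk, minimax estimation, phase transition

## 1 Introduction

Low-rank approximation is a basic tool for removing noise from high-dimensional data. Often the data come with a graph, such as a citation network, along which the latent factors vary slowly. Many factorization models use such a graph through a Laplacian penalty [7], [18], [23], or through a Gaussian prior on the factors [27]. These models are nonconvex and are generally solved by local iterations.

Zhang and Zhao [26] found a model that can be solved globally. Given $A\in\mathbb R^{m\times n}$ and a positive semidefinite $\Phi$, their manifold regularized matrix factorization (MMF) is

$$\min_{U^TU=I,\;Y}\ \|A-UY\|_F^2+\lambda\operatorname{tr}(Y\Phi Y^T). \tag{1}$$

Its solution comes from a truncated singular value decomposition (SVD) of $A(I+\lambda\Phi)^{-1/2}$. They observed large gains from a link graph and left the comparison of different regularizers to future work. Solving (1) exactly, however, does not show that it makes good use of the graph. One would like to know the smallest error that any method can achieve, and whether a closed-form model achieves it.

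These questions have precise meanings for data of the form

$$A=M+Z,\qquad \operatorname{rank}M\le q, \tag{2}$$

where $Z$ has independent $N(0,1)$ entries. We keep $q$ fixed and let $m\to\infty$, with $n$ and $\|M\|_F^2$ of order $m$. On this scale the signal and the noise have comparable singular values, and a graph can decide whether anything is recoverable.

Without a graph, the optimal shrinkage of singular values [11] and the Bayes risk [20] are known. With graphs, error bounds up to constant and logarithmic factors are available for the related completion problem [23]. Exact results for efficient estimators mostly concern rank one or special covariance structures. Examples are optimally weighted principal components [13], generative priors [2], and block variance profiles [19].

The closest work is that of Zhang and Mondelli [25]. After whitening, their model is a rank-one matrix whose two factors have general covariances. For Gaussian factors they compute the Bayes risk. Their spectral estimator reaches the recovery threshold under a gap condition, which they conjecture always holds above that threshold. Under the same condition it is Bayes optimal for one factor when that factor has identity covariance. At higher rank there are general variational formulas for the mutual information [8], [24], but these do not supply an algorithm. For deterministic smooth *vectors*, Pinsker [22] found the exact minimax risk. We know of no efficient estimator with the exact minimax constant for low-rank matrices that are smooth on general graphs.

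The goal of this paper is to construct such estimators at every fixed rank, with graphs on both sides. We apply a two-sided form of (1) to $A\otimes I_q$ and call the result the lifted MMF (LMMF). In the setting (2) it has the following properties.

- **It is Bayes optimal.** Let the two factors be independent and Gaussian, with known covariances that are bounded and nondegenerate in the sense of (4) below. Then LMMF attains the Bayes risk up to $o(m)$ (Theorem 4). Different latent coordinates may follow different graphs and be correlated with each other.
- **Its error is explicit.** In the same model, the risk is given by a pair of $q\times q$ equations. Recovery is possible exactly when an explicit spectral radius exceeds one (Theorem 3). For $q=1$ we also obtain the spectral gap conjectured in [25].
- **An adaptive version is minimax optimal.** Here $M$ is deterministic, and only its rank, energy, and graph penalties are bounded. A bounded number of LMMF problems gives the minimax risk up to $\varepsilon m$, for every pair of graphs (Theorem 5).

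The main observation is that the posterior second moment of the factors nearly solves the linear equations of LMMF. This follows from one integration by parts. It resembles the condensation of a spherical spin glass on its top eigenvector [15] and the SVD solution of variational Bayes factorization [21]. Here it applies to the exact posterior with general covariances.

Section 2 describes the model and proves this observation. Section 3 determines how many singular vectors are needed. Section 4 computes the Bayes risk and proves optimality. Section 5 treats deterministic data, and Section 6 concludes.

## 2 Lifted Manifold Regularized Low-Rank Approximation

Fix $q$ and a constant $K\ge1$. Constants $c$ and those in $O(\cdot)$ depend only on $q$ and $K$ unless stated otherwise. A matrix $T$ of order $mq$ or $nq$ is partitioned into $q\times q$ blocks, and in both cases we write

$$\tau(T)=\frac1m\sum_iT_{ii}.$$

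A $q\times q$ matrix $W$ that is added to or multiplied by such a $T$ stands for $I\otimes W$.

Until Section 5, the signal is

$$M=\frac{V^TX}{\sqrt m},\qquad v=\operatorname{vec}V\sim N(0,C_1),\quad x=\operatorname{vec}X\sim N(0,C_2), \tag{3}$$

where $V\in\mathbb R^{q\times m}$, $X\in\mathbb R^{q\times n}$, and $Z$ are independent. For example, $C_2^{-1}=\Phi\otimes I_q$ corresponds to the penalty $\operatorname{tr}(X\Phi X^T)$. With $\Gamma_k=\tau(C_k)$, we assume

$$n\le Km,\qquad 0\prec C_k\preceq KI,\qquad \Gamma_k\succeq K^{-1}I\qquad(k=1,2). \tag{4}$$

The lower bound on $\Gamma_2$ is not used in Sections 2 and 3.

Put

$$\Psi_1=\Gamma_2+\lambda C_1^{-1},\qquad \Psi_2=\Gamma_1+\lambda C_2^{-1}.$$

The lifted model is

$$\min_{\operatorname{rank}T\le r}\ \operatorname{tr}(T^T\Psi_1T\Psi_2)-\frac{2}{\sqrt m}\langle A\otimes I_q,T\rangle , \tag{5}$$

where $\langle\cdot,\cdot\rangle$ is the trace inner product. Two-sided weights of this form appear in [1], [14]. Completing the square as in [26] shows that (5) is solved by $\Psi_1^{-1/2}B_r\Psi_2^{-1/2}$, where $B_r$ is a best rank-$r$ approximation of

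$$B=B(A)=m^{-1/2}\,\Psi_1^{-1/2}(A\otimes I_q)\Psi_2^{-1/2}.$$

To avoid ties, we keep exactly the singular pairs $(p_j,p'_j)$ of $B$ whose singular values exceed $\sigma_{r+1}(B)$.

Reshape each $\Psi_1^{-1/2}p_j$ into a $q\times m$ matrix, and let $\mathcal U\subset\mathbb R^m$ be the span of all the rows obtained. Define $\mathcal Y\subset\mathbb R^n$ in the same way from the vectors $\Psi_2^{-1/2}p'_j$. Both spaces have dimension at most $qr$. With $\Pi$ denoting orthogonal projectors, set

$$\mathcal P(M)=\Pi_{\mathcal U}M\Pi_{\mathcal Y}.$$

We always take $\lambda$ equal to the noise variance. Dividing $A$, $C_1$, and $C_2$ by $\sqrt\lambda$ reduces to unit variance without changing $B$ or $\mathcal P$. It therefore suffices to analyze $\lambda=1$.

We now show that the posterior mean $\bar M=\mathbb E[M\mid A]$ lies almost in the range of $\mathcal P$. Define

$$D=\begin{bmatrix}\Psi_1&0\\0&\Psi_2\end{bmatrix},\qquad N(A)=\frac1{\sqrt m}\begin{bmatrix}0&A\otimes I_q\\A^T\otimes I_q&0\end{bmatrix},\qquad H=D-N(A).$$

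The posterior density of $w=(v,x)$ is proportional to $e^{-F}$, where

$$2F(w)=\|A-V^TX/\sqrt m\|_F^2+v^TC_1^{-1}v+x^TC_2^{-1}x .$$

Differentiation gives $\nabla F=Hw+e$, with

$$e=\Big(\operatorname{vec}\big[(XX^T/m-\Gamma_2)V\big],\ \operatorname{vec}\big[(VV^T/m-\Gamma_1)X\big]\Big).$$

The entries of $XX^T/m-\Gamma_2$ and $VV^T/m-\Gamma_1$ are centered Gaussian quadratic forms with fourth moments $O(m^{-2})$. Also $\mathbb E\|w\|^{2p}=O(m^p)$ for $p\le4$. By independence of $V$ and $X$, we get $\mathbb E\|e\|^4=O(1)$.

Integration by parts gives $\mathbb E[\nabla F\,w^T\mid A]=I$. Hence $\Omega=\mathbb E[ww^T\mid A]$ satisfies

$$H\Omega=I-\mathbb E[ew^T\mid A],\qquad \mathbb E\|H\Omega\|_F^2=O(m). \tag{6}$$

For use in Section 5, we allow $\mathcal P$ to be computed from perturbed data $\tilde A=\tilde M+Z$, where $\mathbb E\|\tilde M-M\|_F^4\le\zeta^4m^2$. Put $\tilde H=D-N(\tilde A)$. Since $\|(\tilde H-H)\Omega\|_F\le m^{-1/2}\|\tilde M-M\|_F\operatorname{tr}\Omega$, we have

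$$\mathbb E\|\tilde H\Omega\|_F^2=O(m+\zeta^2m^2).$$

Suppose that $\sigma_{r+1}(B(\tilde A))\le1-\delta$. The span $\mathcal W$ of the vectors $(p_j,0)$ and $(0,p'_j)$ is invariant under $D^{-1/2}\tilde HD^{-1/2}$. On $\mathcal W^\perp$, the eigenvalues of this matrix are at least $\delta$. Because $\|D^{-1}\|_2\le K$, every vector $z$ satisfies

$$\operatorname{dist}(z,D^{-1/2}\mathcal W)\le (K/\delta)\|\tilde Hz\|.$$

Apply this to the columns of $\Omega$. The space $D^{-1/2}\mathcal W$ lies in $(\mathcal U\otimes\mathbb R^q)\oplus(\mathcal Y\otimes\mathbb R^q)$, and the entries of $\sqrt m\,\bar M$ are the traces of the blocks of $\mathbb E[vx^T\mid A]$. Therefore

$$\|\bar M-\mathcal P\bar M\|_F^2\le\|\Pi_{\mathcal U}^\perp\bar M\|_F^2+\|\bar M\Pi_{\mathcal Y}^\perp\|_F^2\le\frac{qK^2}{m\delta^2}\|\tilde H\Omega\|_F^2 .$$

Taking expectations proves our first result.

**Theorem 1.** *Assume (2)–(4). Let $\mathcal P$ be computed from $\tilde A=\tilde M+Z$, where $\mathbb E\|\tilde M-M\|_F^4\le\zeta^4m^2$. Let $\mathcal E$ be the event $\sigma_{r+1}(B(\tilde A))\le1-\delta$. Then*

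$$\mathbb E\big[\|\bar M-\mathcal P\bar M\|_F^2\,1_{\mathcal E}\big]\le c\,(1+\zeta^2m)/\delta^2 .$$

It remains to find a good matrix in the range of $\mathcal P$. Projecting $A$ itself would overfit, because $\mathcal P$ depends on $Z$. We instead split the data into two copies with independent noise, a device known as data fission [17].

**LMMF: Direct algorithm with parameters $r$ and $0<t\le1$.**

1. Draw a standard Gaussian matrix $Z_0$. Set $A'=A+\sqrt t\,Z_0$ and $A''=A-Z_0/\sqrt t$.
2. Solve (5) for $A'$ with $\lambda=1+t$, and form $\mathcal P$.
3. Return the best rank-$q$ approximation $\hat M$ of $\mathcal PA''$.

The noise $Z''=A''-M$ has variance $1+1/t$ and is independent of $(M,A')$. The matrix $\hat M-\mathcal PM$ has rank at most $2q$ and spectral norm at most $2\|\mathcal PZ''\|_2$. It also lies in the range of $\mathcal P$. Consequently,

$$\begin{aligned}\|\hat M-M\|_F^2&=\|M-\mathcal PM\|_F^2+\|\hat M-\mathcal PM\|_F^2,\\ \mathbb E\|\hat M-\mathcal PM\|_F^2&\le8q\,\mathbb E\|\mathcal PZ''\|_2^2=O(r/t).\end{aligned} \tag{7}$$

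## 3 Choice of the Rank

By (7), we need the event in Theorem 1 to hold for some $r=o(m)$. We use the inequality of Bandeira, Boedihardjo, and van Handel [3], combined with Lehner's formula [16]. The form below follows from [4, Corollary 2.3 and (1.6)].

*Let $Y$ be a symmetric matrix of order $d$ with jointly Gaussian entries, and put $Y_0=Y-\mathbb EY$. Let $\sigma^2=\|\mathbb EY_0^2\|_2$, and let $\nu^2$ be the spectral norm of the covariance matrix of the entries. For each fixed $T\succ0$, with probability at least $1-e^{-u^2}$,*

$$\lambda_{\max}(Y)\le\lambda_{\max}\big(\mathbb EY+T^{-1}+\mathbb E[Y_0TY_0]\big)+c\sqrt{\nu\sigma}\,(\log d)^{3/4}+c\nu u, \tag{8}$$

*where $c$ is universal.*

Explicit choices of $T$ are used in [4] for block-structured spiked models. We combine this method with the deletion of a few rows.

Let $Z_J$ be $Z$ with a set $J$ of $\ell$ rows replaced by zero, and put $\tau_J(T)=m^{-1}\sum_{i\notin J}T_{ii}$. Suppose that $T_1,T_2\succ0$ satisfy

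$$T_1^{-1}+\tau(T_2)\preceq\Psi_1-\eta I,\qquad T_2^{-1}+\tau_J(T_1)\preceq\Psi_2-\eta I, \tag{9}$$

where $m^{-1/4}\log m\le\eta\le1$. Apply (8) to $Y=N(Z_J)-D$ and $T=\operatorname{diag}(T_1,T_2)$. Here $\sigma^2\le K$, $\nu^2\le2q/m$, and

$$\mathbb E[Y_0TY_0]\preceq\operatorname{diag}\big(I_m\otimes\tau(T_2),\ I_n\otimes\tau_J(T_1)\big).$$

With probability $1-O(1/m)$, we thus have $D-N(Z_J)\succeq(\eta/2)I$ and also $\|N(Z_J)\|_2=O(1)$. On this event,

$$\|B(Z_J)\|_2=\max_{z\ne0}\frac{z^TN(Z_J)z}{z^TDz}\le1-c\eta .$$

If $\operatorname{rank}\tilde M\le q$, then $B(\tilde M+Z)-B(Z_J)$ has rank at most $q(q+\ell)$. Hence (9) implies that, with probability $1-O(1/m)$,

$$\sigma_{q(q+\ell)+1}\big(B(\tilde M+Z)\big)\le1-c\eta\quad\text{for all $\tilde M$ of rank at most $q$}. \tag{10}$$

Now let $m^{4/5}\le r\le m$, $\ell=\lfloor r/q\rfloor-q$, and $a=\ell/m$. For a uniformly random $J$, the sum $\sum_{i\in J}(C_1)_{ii}$ has mean $\ell\,\Gamma_1$ and fluctuations $O(\sqrt\ell)$. So for large $m$, some $J$ satisfies $\tau_J(C_1)\preceq(1-a/2)\Gamma_1$. Choose $T_1=(1+a/4)C_1$ and $T_2=C_2$. Then

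$$T_1^{-1}\preceq C_1^{-1}-\frac a{5K}I,\qquad \tau_J(T_1)\preceq\Gamma_1-\frac a{4K}I,$$

and (9) holds with $\eta=a/(5K)$. We have shown the following.

**Theorem 2.** *Assume (4) and $m^{4/5}\le r\le m$. With probability $1-O(1/m)$, every $\tilde M$ of rank at most $q$ satisfies $\sigma_{r+1}(B(\tilde M+Z))\le1-cr/m$.*

## 4 Risk Analysis

Let

$$R_m(s)=\mathbb E\big\|M-\mathbb E[M\mid\sqrt sM+Z]\big\|_F^2 .$$

This function is nonincreasing, and $R_m(1)$ is the Bayes risk. Theorems 1 and 2 compare LMMF with $R_m(1/(1+t))$. We must therefore rule out a jump of the risk at $s=1$, and we do so by computing it.

### 4.1 The Fixed-Point Equations

For a $q\times q$ matrix $W\succeq0$, define

$$G_k(W)=(C_k^{-1}+W)^{-1},\qquad h_k(W)=\tau\big(C_k-G_k(W)\big).$$

The maps $h_k$ are monotone in the semidefinite order. They are bounded and Lipschitz, uniformly in $m$. After passing to a subsequence, we may assume that $\Gamma_k\to\bar\Gamma_k$ and that $h_k\to\bar h_k$ locally uniformly.

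Put $f(d)=d/(1+d)$. Then

$$h_k(W)=\tau\Big(C_k^{1/2}f\big(C_k^{1/2}WC_k^{1/2}\big)C_k^{1/2}\Big). \tag{11}$$

For $z\in\mathbb R^q$, this gives $z^Th_k(uW)z=\int f(ud)\,\mu(\mathrm dd)$, where the positive measure $\mu$ does not depend on $u$ and has mass $z^T\Gamma_kz$. For $0<u<1$ we have $f(ud)-uf(d)\ge u(1-u)f(d)^2$. By the Cauchy–Schwarz inequality,

$$z^T\big(h_k(uW)-uh_k(W)\big)z\cdot z^T\Gamma_kz\ \ge\ u(1-u)\big(z^Th_k(W)z\big)^2 .$$

In the limit, $\bar h_k(uW)-u\bar h_k(W)$ is thus positive semidefinite, and its kernel lies in that of $\bar h_k(W)$. So there is $c'>0$, depending on $u$, $W$, and $\bar h_k$, such that

$$\bar h_k(uW)\succeq(1+c')\,u\,\bar h_k(W). \tag{12}$$

Consider the equations

$$P=\bar h_1(sQ),\qquad Q=\bar h_2(sP),\qquad P,Q\succeq0. \tag{13}$$

Call $(P,Q)$ a subsolution if both equalities are replaced by $\preceq$. The iteration of (13) started at $(\bar\Gamma_1,\bar\Gamma_2)$ decreases to a solution $(P_s,Q_s)$ that dominates every subsolution. This largest solution is nondecreasing in $s$.

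It is also continuous in $s$. Its right limit at $s$ solves (13), so maximality gives right continuity. By (12), for each $u<1$ the pair $(uP_s,uQ_s)$ is a subsolution at all $s'<s$ close enough to $s$. This gives left continuity. Hence

$$\varrho(s)=\operatorname{tr}(\bar\Gamma_1\bar\Gamma_2)-\operatorname{tr}(P_sQ_s)$$

is continuous. We will prove that $R_m(s)/m\to\varrho(s)$.

### 4.2 The Lower Bound

Multiplying $C_1$ and $C_2$ by $\sqrt s$ reduces the claim to $s=1$. We give the estimator extra information, chosen so that the posterior stays Gaussian. A second moment calculation then shows that the rest of $A$ does not help. The plan follows the conditional second moment method of Bolthausen [6]; see [5] for second moment bounds in spiked models.

*Step 1: Revealing part of the data.* Fix $\epsilon>0$. Let $\mathcal F_0$ be generated by $\sqrt\epsilon V+Z_1$ and $\sqrt\epsilon X+Z_2$, where $Z_1,Z_2$ are new standard Gaussian matrices. Start with $\mathcal U_0=\{0\}$ and $\mathcal Y_0=\{0\}$.

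Given $\mathcal F_j$, let $\bar V_j$ and $\bar X_j$ be the conditional means. Add their rows to $\mathcal U_j$ and $\mathcal Y_j$, respectively, to obtain $\mathcal U_{j+1}$ and $\mathcal Y_{j+1}$. Form $\mathcal F_{j+1}$ by revealing first $V\Pi_{\mathcal U_{j+1}}$ and $X\Pi_{\mathcal Y_{j+1}}$, and then $\Pi_{\mathcal U_{j+1}}A$ and $A\Pi_{\mathcal Y_{j+1}}$.

Each observation is linear in the underlying Gaussian variables, with coefficients known when it is made. So the conditional law is Gaussian and can be computed as if those coefficients had been fixed. The block $\Pi_{\mathcal U_j}^\perp A\Pi_{\mathcal Y_j}$ is a noisy observation of $V$, and $\Pi_{\mathcal U_j}A\Pi_{\mathcal Y_j}^\perp$ is one of $X$. They use disjoint blocks of $Z$. It follows that $V$, $X$, and $\Pi_{\mathcal U_j}^\perp Z\Pi_{\mathcal Y_j}^\perp$ are independent given $\mathcal F_j$, and the last is still standard Gaussian on its subspace.

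The conditional covariances $\Sigma_1,\Sigma_2$ of $v,x$ are obtained from

$$G_1\big(\epsilon I+X\Pi_{\mathcal Y_j}X^T/m\big),\qquad G_2\big(\epsilon I+V\Pi_{\mathcal U_j}V^T/m\big)$$

by subtracting positive semidefinite matrices of rank at most $q^2j$. These corrections account for the exact knowledge of $V\Pi_{\mathcal U_j}$ and $X\Pi_{\mathcal Y_j}$.

For fixed $j$, concentration before and after conditioning gives

$$VV^T/m=\Gamma_1+o_P(1)=\bar V_j\bar V_j^T/m+\tau(\Sigma_1)+o_P(1).$$

Also $\|V\Pi_{\mathcal U_{j+1}}-\bar V_j\|_F=O_P(1)$, because $\mathcal U_{j+1}$ is $\mathcal F_j$-measurable and has bounded dimension. The same statements hold for $X$. Define

$$P^{j+1}=\bar h_1(\epsilon I+Q^j),\qquad Q^{j+1}=\bar h_2(\epsilon I+P^j),\qquad P^0=Q^0=0 .$$

By induction, in probability,

$$V\Pi_{\mathcal U_j}V^T/m\to P^j,\qquad \bar V_j\bar V_j^T/m\to P^{j+1}, \tag{14}$$

and likewise for $X$ and $Q$. The pairs $(P^j,Q^j)$ increase to a limit $(P^\infty,Q^\infty)$.

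*Step 2: A contraction.* Put $\hat G_1=G_1(\epsilon I+Q^\infty)$ and $\hat G_2=G_2(\epsilon I+P^\infty)$. On all real $q\times q$ matrices, define $\mathcal S_k(W)=\tau(\hat G_kW\hat G_k)$. These maps are completely positive. They are also self-adjoint and positive semidefinite for the trace inner product.

For $W\succeq0$ and $G=G_k(W)$, the identity $C_k-G=GWG+GWC_kWG$ gives $\tau(GWG)\preceq h_k(W)$. So there is $\beta_0<1$, independent of $m$, such that for large $m$

$$\mathcal S_1(\epsilon I+Q^\infty)\preceq\beta_0(\epsilon I+P^\infty),\qquad \mathcal S_2(\epsilon I+P^\infty)\preceq\beta_0(\epsilon I+Q^\infty).$$

A completely positive map attains its induced spectral norm at the identity. Applying this to the powers of $\mathcal S_1\mathcal S_2$ shows that its spectral radius is at most $\beta_0^2$. Equivalently, $\|\mathcal S_1^{1/2}\mathcal S_2^{1/2}\|\le\beta_0$ in the norm induced by the trace inner product. Choose $a>0$ and $\beta<1$, independent of $m$ and $j$, such that $\mathcal T_k=\mathcal S_k+a\,\mathrm{id}$ satisfy

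$$\|\mathcal T_1^{1/2}\mathcal T_2^{1/2}\|\le\beta. \tag{15}$$

*Step 3: The rest of the data.* Fix a small $\kappa>0$, and choose $j$ so that $(P^j,Q^j)$ is within $\kappa$ of its limit. Condition on $\mathcal F_j$. By (14), outside an event of vanishing probability,

$$\Sigma_k\preceq\hat G_k+O(\kappa)I,\qquad \|\bar V_j\Pi_{\mathcal U_j}^\perp\|_F^2+\|\bar X_j\Pi_{\mathcal Y_j}^\perp\|_F^2=O(\kappa m). \tag{16}$$

The unrevealed data consist of $\theta=\Pi_{\mathcal U_j}^\perp M\Pi_{\mathcal Y_j}^\perp$ plus standard Gaussian noise.

Draw $(V',X')$ from the posterior given $(\mathcal F_j,A)$, conditionally independently of $(V,X)$. For any event $\mathcal B$ concerning the two pairs,

$$\mathbb P(\mathcal B\mid\mathcal F_j)\le\frac1m+m\,\mathbb E_\otimes\big[e^{\langle\theta,\theta'\rangle}1_{\mathcal B}\big], \tag{17}$$

where under $\mathbb E_\otimes$ the pairs are independent given $\mathcal F_j$. To see this, let $\Lambda_\theta$ be the likelihood ratio of mean $\theta$ against pure noise, and let $\Lambda$ be its average over $\theta$. The event $\Lambda\le1/m$ has probability at most $1/m$. Relative to independent pairs and pure noise, the joint density is $\Lambda_\theta\Lambda_{\theta'}/\Lambda$. Finally, $\Lambda_\theta\Lambda_{\theta'}$ has mean $e^{\langle\theta,\theta'\rangle}$ under pure noise.

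Write $V_\circ=V-\bar V_j$ and $X_\circ=X-\bar X_j$, and similarly for the primed pair. Define

$$y=\Big((m\mathcal T_1)^{-1/2}\big(V_\circ V_\circ'^T\big),\ (m\mathcal T_2)^{-1/2}\big(X_\circ X_\circ'^T\big)\Big)\in\mathbb R^{2q^2}.$$

Let $\mathcal A$ be the event that the four centered factors have squared norms at most $cm$ and that, for all $W$,

$$v_\circ^TW\Sigma_1W^Tv_\circ\le m\langle W,\mathcal T_1W\rangle,\qquad x_\circ^TW\Sigma_2W^Tx_\circ\le m\langle W,\mathcal T_2W\rangle .$$

The left sides are quadratic forms in $W$ whose finitely many coefficients have variance $O(m)$. By (16), their means are at most $m\langle W,\mathcal S_kW\rangle+O(\kappa m)\|W\|_F^2$. Hence $\mathbb P(\mathcal A)\to1$ if $\kappa$ is small compared with $a$.

Integrating out the primed Gaussians gives $\mathbb E_\otimes[e^{\langle g,y\rangle}1_{\mathcal A}]\le e^{\|g\|^2/2}$ for every $g$. Averaging over $g\sim N(0,\beta'I)$, with $\beta'=(1+\beta)/2$, yields

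$$\mathbb E_\otimes\big[e^{\beta'\|y\|^2/2}1_{\mathcal A}\big]\le(1-\beta')^{-q^2}.$$

Since $V_\circ\Pi_{\mathcal U_j}=0$ and $X_\circ\Pi_{\mathcal Y_j}=0$, (15) and (16) show that on $\mathcal A$

$$\langle\theta,\theta'\rangle\le\frac1m\langle V_\circ V_\circ'^T,X_\circ X_\circ'^T\rangle+O(\sqrt\kappa\,m)\le\frac\beta2\|y\|^2+O(\sqrt\kappa\,m).$$

Take $\mathcal B=\mathcal A\cap\{\|y\|^2\ge\kappa^{1/4}m\}$. For small $\kappa$, the expectation in (17) is exponentially small. So with probability tending to one, $V_\circ V_\circ'^T$ and $X_\circ X_\circ'^T$ are $O(\kappa^{1/8}m)$.

Cross terms such as $V_\circ\bar V_j^T$ are $O_P(\sqrt m)$. With probability tending to one, it follows that

$$\frac{\langle M,M'\rangle}{m}=\frac{\langle VV'^T,XX'^T\rangle}{m^2}=\operatorname{tr}(P^\infty Q^\infty)+O(\kappa^{1/8}).$$

The left side is bounded in $L^2$, so the estimate passes to expectations. Extra information can only lower the risk, so $R_m(1)\ge\mathbb E\|M\|_F^2-\mathbb E\langle M,M'\rangle$, where $\mathbb E\|M\|_F^2=m\operatorname{tr}(\Gamma_1\Gamma_2)$.

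Let $\kappa\to0$ and then $\epsilon\to0$. The pair $(P^\infty,Q^\infty)$ decreases to a solution of (13), which is dominated by the largest one. Returning to general $s>0$, we conclude that

$$\liminf R_m(s)/m\ge\varrho(s). \tag{18}$$

### 4.3 The Upper Bound

We compare the integrals of the two sides of (18), adapting the area argument of [9].

Write $\mathsf I$ for mutual information. Let $\theta_u$ be a random signal that depends smoothly on $u$ and is independent of $Z$, and put $Y=\theta_u+Z$. The density $p$ of $Y$ satisfies $\partial_up=-\operatorname{div}(p\,\mathbb E[\dot\theta_u\mid Y])$ and $-\nabla\log p=\mathbb E[Z\mid Y]$. Differentiating its entropy gives

$$\frac{\mathrm d}{\mathrm du}\mathsf I(\theta_u;Y)=\mathbb E\big\langle\dot\theta_u,\ \theta_u-\mathbb E[\theta_u\mid Y]\big\rangle .$$

We need this only for scalings and line segments of signals with finite moments. The first case is the identity of [12], and the second gives a continuity bound:

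$$2\,\mathsf I(M;\sqrt sM+Z)=\int_0^sR_m(u)\,\mathrm du, \tag{19}$$

$$|\mathsf I(\theta;\theta+Z)-\mathsf I(\theta';\theta'+Z)|\le\|\theta-\theta'\|_{L^2}\max\big(\|\theta\|_{L^2},\|\theta'\|_{L^2}\big). \tag{20}$$

Let $\psi_k(W)=\lim m^{-1}\log\det(I+C_kW)$. The limit exists because the gradients $\Gamma_k-h_k(W)$ converge. It is concave, with gradient $\bar\Gamma_k-\bar h_k(W)$. Independence of $V$ and $X$ gives $\mathsf I(V,X;Y)\le\mathsf I(V;Y\mid X)+\mathsf I(X;Y\mid V)$ for $Y=\sqrt sM+Z$. Both terms on the right belong to linear Gaussian channels. By (19) and Jensen's inequality,

$$\limsup\frac1m\int_0^sR_m(u)\,\mathrm du\le\psi_1(s\bar\Gamma_2)+\psi_2(s\bar\Gamma_1). \tag{21}$$

Now consider

$$\psi_1(sQ)+\psi_2(sP)+s\operatorname{tr}\big[(\bar\Gamma_1-P)(\bar\Gamma_2-Q)\big].$$

At $(P_s,Q_s)$, its derivatives in $P$ and $Q$ vanish and its partial derivative in $s$ is $\varrho(s)$. The path $(P_s,Q_s)$ is continuous and monotone, hence of bounded variation. So the value of this expression along the path is $\int_0^s\varrho$. By concavity of the $\psi_k$, the right side of (21) exceeds that value by at most

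$$s\operatorname{tr}\big[(\bar\Gamma_1-P_s)(\bar\Gamma_2-Q_s)\big].$$

For $W\succ0$ we have $\bar\Gamma_k-\bar h_k(W)\preceq KW^{-1}$. Thus $(\bar\Gamma_1/2,\bar\Gamma_2/2)$ is a subsolution for large $s$. Both factors in the last trace are then $O(1/s)$, and the excess is $O(1/s)$.

Fix an interval $[s_0-\delta,s_0]$. Apply (18) and Fatou's lemma on its complement in $[0,s]$, and let $s\to\infty$. Since $R_m$ is nonincreasing,

$$\delta\limsup\frac{R_m(s_0)}m\le\int_{s_0-\delta}^{s_0}\varrho(u)\,\mathrm du .$$

Letting $\delta\to0$ gives $R_m(s_0)/m\to\varrho(s_0)$.

### 4.4 The Recovery Threshold

Write $(P,Q)$ for the largest solution at $s=1$. By (11), $0\preceq\tau(C_kWC_k)-h_k(W)\preceq O(\|W\|_F^2)I$ for $W\succeq0$. Hence the linear maps

$$\chi_k(W)=\lim\tau(C_kWC_k)$$

exist on symmetric matrices, and $\bar h_k(W)\preceq\chi_k(W)$ with a quadratic error. Let $\rho$ be the spectral radius of $\chi_1\chi_2$.

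If $P\ne0$, then (12) gives $\chi_1\chi_2(P)\succeq(1+c')P$, so $\rho>1$.

Conversely, suppose that $\rho>1$. The Perron–Frobenius theorem for cones gives a nonzero $W\succeq0$ with $\chi_1\chi_2(W)=\rho W$. The matrix $\bar h_1(\bar h_2(uW))$ lies between $0$ and $u\rho W$, so its range lies in that of $W$. It also equals $u\rho W+O(u^2)$, and therefore dominates $uW$ for small $u$. Then $(uW,\bar h_2(uW))$ is a subsolution, and $P\neq0$.

Finally, put $T=C_1^{1/2}QC_1^{1/2}$. By (11),

$$m\operatorname{tr}\big(Qh_1(Q)\big)=\operatorname{tr}\big(Tf(T)\big)\ge\|f(T)\|_F^2,\qquad m\operatorname{tr}h_1(Q)\le\|C_1\|_F\|f(T)\|_F .$$

So $(\operatorname{tr}P)^2\le qK^2\operatorname{tr}(PQ)$, and $P\neq0$ is equivalent to $\operatorname{tr}(PQ)>0$. The analysis is summarized as follows.

**Theorem 3.** *Assume (2)–(4), and suppose that $\Gamma_k$ and $h_k$ converge, as they always do along a subsequence. For every $s>0$,*

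$$R_m(s)/m\to\operatorname{tr}(\bar\Gamma_1\bar\Gamma_2)-\operatorname{tr}(P_sQ_s),$$

*where $(P_s,Q_s)$ is the largest solution of (13). The limit is continuous in $s$. At $s=1$ it is smaller than the limiting risk of the zero estimator if and only if $\rho>1$.*

The problem does not split into $q$ rank-one problems. For example, let $C_1=I$ and $n/m\to\gamma$. Let $C_2$ be block diagonal with blocks $a\,z_iz_i^T+I/m$, where the $z_i$ become uniformly distributed on the unit sphere. Then $\rho=\gamma a^2/q$. The rank-one model formed from any single latent direction has only $\rho=3\gamma a^2/(q(q+2))$. For $q\ge2$, the matrix can thus be recoverable when none of these components would be recoverable alone.

### 4.5 Optimality of LMMF

Run LMMF with $r=\lceil m^{4/5}\rceil$ and $t=m^{-1/10}$, and now let $\bar M=\mathbb E[M\mid A']$. Since $\mathcal P$ is an orthogonal projector,

$$\|M-\mathcal PM\|_F\le\|M-\bar M\|_F+\|\bar M-\mathcal P\bar M\|_F . \tag{22}$$

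By Theorems 1 and 2 with $\zeta=0$, the last term has mean square $o(m)$. The exceptional event contributes $o(m)$ because $\mathbb E\|\bar M\|_F^4=O(m^2)$. By (7), the risk of LMMF is at most $R_m(1/(1+t))+o(m)$. Theorem 3, applied along subsequences, shows that this is $R_m(1)+o(m)$.

If $P,Q\succ0$, a constant rank suffices. In (9) take $J=\emptyset$, $T_1=G_1(Q/2)$, and $T_2=G_2(P/2)$. The two conditions become

$$h_2(P/2)-Q/2\succeq\eta I,\qquad h_1(Q/2)-P/2\succeq\eta I .$$

By (12), they hold with a constant $\eta>0$ for large $m$. This remains true after rescaling by $\lambda\to1$. We may then use (10) with $\ell=0$ in place of Theorem 2. This proves the following theorem.

**Theorem 4.** *Under (2)–(4), LMMF with $r=\lceil m^{4/5}\rceil$ and $t=m^{-1/10}$ satisfies*

$$\mathbb E\|\hat M-M\|_F^2\le\inf_{\check M}\mathbb E\|\check M(A)-M\|_F^2+o(m),$$

*where the infimum is over all estimators. Suppose in addition that the limits in Theorem 3 exist and that $P,Q\succ0$. Then $\sigma_{q^2+1}(B)\le1-\delta$ with probability tending to one, for a constant $\delta>0$, and $r=q^2$ suffices.*

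**Remark 1.** Let $C_1=I$ and $C_2=\Phi^{-1}\otimes I_q$ satisfy the hypotheses of Theorem 3. By symmetry, $P$ and $Q$ are multiples of $I$, and $\rho=\lim\|\Phi^{-1}\|_F^2/m$. With $r=q^2$, the spaces $\mathcal U$ and $\mathcal Y$ are the column space of $U$ and the row space of $Y$ in the rank-$q$ solution of (1) for $A'$. Thus, when $\rho>1$, the original MMF with a refitted core is Bayes optimal, provided that $\Phi$ is the prior precision and $\lambda$ is the noise variance. When $\rho\le1$, no method improves on the zero estimator by more than $o(m)$.

**Remark 2.** For $q=1$, $B$ is the preprocessed matrix of [25], up to replacing $\Gamma_k$ by its limit. The condition $P,Q>0$ is then just $\rho>1$. So the second singular value stays below one throughout the recoverable region, which is the gap conjectured in [25, Remark 5.1]. The bound (10) holds for every rank-one signal.

## 5 Deterministic Smooth Data

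We now drop the prior and keep only the assumption behind (1), that the graph penalty of the signal is small. Let $m/K\le n\le Km$, and let $\Phi_1,\Phi_2$ be arbitrary positive semidefinite matrices of orders $m$ and $n$. Define

$$\Theta=\big\{M:\ \operatorname{rank}M\le q,\ \ \|M\|_F^2\le Km,\ \ \operatorname{tr}(M^T\Phi_1M)\le m,\ \ \operatorname{tr}(M\Phi_2M^T)\le m\big\}$$

and

$$R^*=\inf_{\check M}\sup_{M\in\Theta}\mathbb E\|\check M(A)-M\|_F^2 .$$

Other roughness bounds are absorbed by scaling $\Phi_k$, and $\Phi_1=0$ means that there is no row graph. Clearly $R^*\le Km$.

In the spirit of blockwise filtering [10], we split the graph frequencies into bands and let the data choose a covariance for each band.

**LMMF: Adaptive algorithm with parameters $t,\alpha,b,\zeta$.**

1. Write $A$ in ordered eigenbases of $\Phi_1$ and $\Phi_2$. Split each basis into $b$ consecutive bands whose sizes differ by at most one.
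2. Fix a finite set $\mathcal G$ of positive definite $q\times q$ matrices such that every $S$ with $0\preceq S\preceq2bK^2I$ has some $\hat S\in\mathcal G$ with $S\preceq\hat S\preceq S+\zeta^2I$.
3. For each assignment of elements of $\mathcal G$ to the $2b$ bands, let $C_1,C_2$ be block diagonal with those blocks. Run the direct algorithm with $r=\lceil\alpha m\rceil$, always using the same $A'$ and $A''$.
4. Return the output of largest Frobenius norm, written in the original bases.

Take $\zeta\le\alpha\le t\le1/4$ and fix $M\in\Theta$. All estimates below are uniform in $M$, $\Phi_1$, and $\Phi_2$. Constants in $O_b(\cdot)$ may also depend on $b$.

### 5.1 Comparison with a Gaussian Prior

Let $\mathcal P_i$ and $\hat M_i$ belong to the $i$th candidate, and put $\Delta=\max_i\|\hat M_i-\mathcal P_iM\|_F$. The number of candidates does not depend on $m$. So (7) and Gaussian concentration give $\mathbb E\Delta^2=O(\alpha m/t)$ for large $m$. Since $\|M-\mathcal P_iM\|_F^2=\|M\|_F^2-\|\mathcal P_iM\|_F^2$, the rule in Step 4 satisfies

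$$\mathbb E\|\hat M-M\|_F^2\le\min_i\mathbb E\|M-\mathcal P_iM\|_F^2+O\big(\sqrt{\alpha/t}\big)m . \tag{23}$$

Each candidate is equivariant under orthogonal transformations within the bands. So the expectations on the right do not change if $M$ is replaced by $\tilde M=O_1MO_2^T$, where $O_1,O_2$ are independent uniformly random transformations of this kind.

Write $M=V_0^TX_0/\sqrt m$ with $V_0V_0^T=mI$, so that $\|X_0\|_F^2\le Km$. For a band of size $d$, let $dS$ be the $q\times q$ Gram matrix of the corresponding part of $V_0$ or $X_0$. Then $S\preceq2bK^2I$ for large $m$. After the random rotation, that part has the law of

$$S^{1/2}(EE^T/d)^{-1/2}E,$$

where $E$ is a $q\times d$ standard Gaussian matrix. Replace it by $\hat S^{1/2}E$ in every band. This produces a matrix $M^\circ$ with the law (3) for one of the candidates.

We have $\|\hat S^{1/2}-S^{1/2}\|_2\le\zeta$, and the singular values of $E$ differ from $\sqrt d$ by quantities with bounded moments. Hence, for large $m$,

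$$\mathbb E\|\tilde M-M^\circ\|_F^4=O(\zeta^4m^2).$$

This candidate has $\Gamma_1\succeq I$ and $\|C_k\|_2=O_b(1)$. Theorems 1 and 2 do not use the lower bound on $\Gamma_2$, so they apply with $\delta=\alpha/O_b(1)$. Let $R^\circ(s)$ be the Bayes risk function of $M^\circ$. Combining (22) for $M^\circ$ with (23), and using $1/(1+t)\ge1-t$, we obtain

$$\mathbb E\|\hat M-M\|_F^2\le R^\circ(1-t)+\Big(O\big(\sqrt{\alpha/t}\big)+O_b(\zeta/\alpha)+o(1)\Big)m . \tag{24}$$

### 5.2 Comparison with the Minimax Risk

The matrix $M^\circ$ need not lie in $\Theta$, because the eigenvalues can vary greatly within a band. We show that the bands where this matters carry little information.

Fix $0<\eta<1/2$. Call a band *high* if its smallest eigenvalue exceeds $1/\eta$. Call any other band *narrow* if its eigenvalues lie in an interval of length $\eta$, and *wide* otherwise. There are at most $\eta^{-2}+1$ wide bands on each side. Modify $\tilde M$ in three steps.

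- Set its high rows and columns to zero. The roughness bounds show that this changes it by at most $\sqrt{2\eta m}$ in Frobenius norm.
- On the wide bands, replace the random rotations by members of a fixed finite set, moving each factor by at most $\eta\sqrt m$. These parts of the factors have $O(m\eta^{-2}/b)$ entries and norm $O(\sqrt m)$. By the volume bound for nets, the index $\omega$ of the chosen rotations has entropy $O(m\eta^{-2}\log(1/\eta)/b)$.
- Divide by $\sqrt{1+\eta K}$.

Call the result $M^\dagger$. Then $\|M^\dagger-M^\circ\|_{L^2}=O(\sqrt\eta+\zeta)\sqrt m$.

Deleting high bands increases neither roughness, and rotating narrow bands increases each by at most $\eta Km$. So, given $\omega$, the matrix $M^\dagger$ lies in a known rotation of $\Theta$. For $u\le1$ we have $\sqrt u\,\Theta\subset\Theta$. The Bayes risk for $M^\dagger$, given $\omega$ and $\sqrt uM^\dagger+Z$, is therefore at most $R^*/u$.

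Conditioning on $\omega$ changes the mutual information by at most the entropy of $\omega$. Together with (20), this gives, for $u\le1$,

$$\big|\mathsf I(M^\circ;\sqrt uM^\circ+Z)-\mathsf I(M^\dagger;\sqrt uM^\dagger+Z\mid\omega)\big|=O(\kappa m),$$

where $\kappa=\sqrt\eta+\zeta+\eta^{-2}\log(1/\eta)/b$. Apply (19) and its conditional version between $u=1-2t$ and $u=1-t$. Since $R^\circ$ is nonincreasing,

$$R^\circ(1-t)\le\frac{R^*}{1-2t}+O(\kappa/t)\,m\le R^*+O(t+\kappa/t)\,m . \tag{25}$$

Given $\varepsilon>0$, choose $t$ first, then $\alpha$ and $\eta$, then $b$, and finally $\zeta$. In this order, the total error in (24) and (25) can be made smaller than $\varepsilon m$. We arrive at the minimax theorem.

**Theorem 5.** *Fix $q$, $K$, and $\varepsilon>0$. There are parameters $t,\alpha,b,\zeta$ and an integer $m_0$, depending only on $q,K,\varepsilon$, with the following property. For $m\ge m_0$, $m/K\le n\le Km$, and all positive semidefinite $\Phi_1,\Phi_2$, the adaptive algorithm applied to the data (2) satisfies*

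$$\sup_{M\in\Theta}\mathbb E\|\hat M-M\|_F^2\le R^*+\varepsilon m .$$

*It uses a number of eigenvalue and singular value decompositions that depends only on $q,K,\varepsilon$, each of order $O(m)$.*

**Remark 3.** The algorithm uses only the ordered eigenvectors of $\Phi_1$ and $\Phi_2$. One estimator therefore serves for all roughness bounds and all positive powers of the two Laplacians.

**Remark 4.** In the setting of [26] with a graph Laplacian, $\Phi_1=0$ and $\Phi_2$ is singular. Then $\Theta$ contains an $m$-dimensional ball of radius $\sqrt{Km}$, so $R^*\ge cm$ by [22]. In this case Theorem 5 gives a factor $1+O(\varepsilon)$ on every graph.

## 6 Conclusions

For matrices of fixed rank in white Gaussian noise, with dimensions and signal energy of the same order, a closed-form manifold regularized model asymptotically extracts all the accuracy that the graphs can provide. With Gaussian factors, the regularizer should be the prior precision, the parameter should be the noise variance, and the model should be applied to $A\otimes I_q$. With deterministic smooth factors, a bounded search over such models approaches the minimax risk.

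The results are asymptotic, and we have not tested the algorithms numerically. The number of candidates in the adaptive algorithm is independent of the data size but grows quickly with $q$ and $1/\varepsilon$. Growing rank, non-Gaussian noise, missing entries, and graphs constructed from the noisy matrix itself are not covered.
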